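# The worst-case value of undertime for a warm/cold process with stationary costs

Claude

*Autonomous unpublished manuscript*

A warm/cold process can avoid a cold setup by slowing down so that production lasts until the next period. We determine how much this undertime option can be worth in the model of Toy and Berk (2006) with stationary costs, zero unit production cost and a fixed ratio $\omega>0$ of warming cost to holding cost. A process with a freely adjustable rate is compared with one that has only $m$ rates, the largest being its capacity. Rates and capacities are optimized for the known demands. For $m=1$, the warm-only-if-at-capacity policy, we find the worst-case cost ratio over $N$ periods to within an additive 1; it is asymptotic to $\sqrt{N/(2\omega)}$. For large $N$ and every $m\le\sqrt N$, we find the worst-case relative loss up to factors that depend only on $\omega$. It has order $N^{1/(m+1)}$ for fixed $m$, and order $\ln N$ rates are necessary and sufficient for a bounded ratio. For zero warm setup cost, we also obtain the worst cases of the two capacity selection rules that Toy and Berk tested numerically, one asymptotically and one exactly.

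## 1. Introduction

Restarting a furnace, a kiln or a plating line is expensive. When a lot is too small to fill a period, the operator may therefore prefer to stretch it over the whole period. This practice is called *undertime*. It leaves the process warm for the next lot, at a cost for each unit of unused capacity.

Toy and Berk (2006) brought undertime into the dynamic lot sizing model of Wagner and Whitin (1958). They described the optimal plans and gave polynomial algorithms for zero warm setup cost. Their experiments showed that undertime can save a great deal relative to the *warm-only-if-at-capacity* policy, and that neglecting it leads to poor capacity choices. These experiments leave open how large the savings can be. They also assume a continuously adjustable rate. If each speed must be calibrated or certified separately, the plant has a finite menu of rates, and one wants to know how long the menu must be.

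Several lines of work bear on these questions. Berk *et al.* (2008) added lost sales to the warm/cold model, and Toy and Berk (2013) compared forward heuristics for it numerically. Silver (1990), Moon *et al.* (1991) and Gallego (1993) studied reduced production rates under constant demand. Sethi and Chand (1981) gave planning horizon procedures for dynamic lot sizing with a given set of equally spaced rates. Worst-case analyses such as that of Van den Heuvel and Wagelmans (2010) measure the cost of limited information. Here the planner has full information, and the limitation lies in the equipment. We know of no earlier worst-case bound on the value of undertime in the warm/cold model.

Our results assume stationary costs, zero unit production cost and a fixed ratio $\omega>0$ of warming cost to holding cost. They are as follows.

(i) We determine the worst-case ratio of the warm-only-if-at-capacity policy to within an additive 1, for every $N\ge2$.

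(ii) We determine the order of the worst-case loss of the best menu of $m$ rates, for large $N$ and uniformly in $m\le\sqrt N$. Any fixed number of rates loses a power of $N$. This holds even if the menu is fitted to the demands, switching between rates is free, and demand varies by an arbitrarily small percentage.

(iii) For zero warm setup cost, we show that the two capacity rules in Table 2 of Toy and Berk (2006) have worst-case ratios $(1+o(1))\sqrt{N/(2\omega)}$ and $1+\min(\omega,1)(N-1)$.

The proofs use three familiar ideas. Carrying a rounding error forward is the principle of sum-up rounding (Sager *et al.*, 2012). Averaging over the offset of a geometric grid is used for power-of-two policies (Roundy, 1985). The trade-off between holding a growing quantity and clearing it at a fixed charge is that of the economic order quantity and of dynamic acknowledgment (Dooly *et al.*, 2001).

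Section 2 sets out the model. Section 3 develops the tools, Section 4 states the bounds and their consequences for capacity selection, and Section 5 concludes. An example and all proofs are in the Appendices.

## 2. Model: Assumptions and Formulation

There are $N$ periods with known demands $D_t\ge0$, not all zero. A cold setup costs $K>0$, a warm setup costs $k\in[0,K]$, and the unit warming cost is $\omega>0$. As in the numerical study of Toy and Berk (2006), the unit holding cost is scaled to $h=1$, the unit production cost is zero, and the capacity $R$ is the same in all periods. We write $\theta=\min(\omega,1)$.

Production quantities $x_t$ and inventories $y_t$ satisfy
$$0\le x_t\le R,\qquad y_t=y_{t-1}+x_t-D_t\ge0,\qquad y_0=y_N=0 .$$
A *plan* consists of such quantities and a family of disjoint intervals of periods, called *series*, that cover every period with $x_t>0$. A period is *inner* if it belongs to a series and is not its last period. The process is kept warm at the end of each inner period. The cost of a plan is
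$$K\cdot(\text{number of series})+\sum_{t\text{ inner}}\bigl(k+\omega(R-x_t)\bigr)+\sum_t y_t. \tag{1}$$
Let $C(R)$ be the least cost of a plan, with $C(R)=\infty$ if there is none.

Toy and Berk require $x_t\ge Q$ in inner periods, and they observe that the best threshold is $\hat Q=R-(K-k)/\omega$. Formulation (1) enforces this threshold by itself, since it is cheaper to split a series after an inner period with $x_t<\hat Q$. Thus $C(R)$ is their optimal cost with $Q=\hat Q$. If $\hat Q\le0$, an idle process may be kept warm, as in their Table 1.

A *menu* is a set of at most $m$ rates in $[0,R]$ that contains $R$. An *$m$-rate plan* takes all its inner quantities from a single menu. The last quantity of a series is unrestricted, because the process can stop partway through a period. Let $C_m(R)$ be the least cost of an $m$-rate plan over all menus. Then $C_1(R)$ is the cost of the warm-only-if-at-capacity policy, $Q=R$.

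Each process is given its own best capacity:
$$C^*=\min_R C(R),\qquad C_m^*=\min_R C_m(R).$$
These minima exist, because fixing the series and the assignment of inner periods to menu positions leaves a linear program. For fixed $\omega$, we study
$$\rho_m(N)=\sup\frac{C_m^*}{C^*},$$
where the supremum is over $D_1,\dots,D_N$, $K$ and $k$.

## 3. Structural results

We first show how to remove undertime from a plan. Put $u_t=R-x_t$ in inner periods and $u_t=0$ elsewhere, and let $U=\sum_tu_t$. An optimal plan at capacity $R$ satisfies
$$C(R)\ge K+\omega U. \tag{2}$$

Suppose that we mark some inner periods as *cuts* and choose a new undertime $\sigma_t\in[0,R]$ in each uncut inner period. Put $\sigma_t=0$ in all other periods. Define the *surplus* by $z_0=0$ and
$$z_t=\begin{cases}z_{t-1}+u_t-\sigma_t&\text{if $t$ is inner and uncut,}\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 1.** *If all $z_t\ge0$, there is a plan at capacity $R$ whose inner quantities are among the numbers $R-\sigma_t$ and whose cost exceeds that of the given plan by at most $\sum_tz_t+K\cdot(\text{number of cuts})$.*

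**Proof.** See Appendix B. ∎

To obtain an $m$-rate plan, fix $s>0$ and $b>1$, and put
$$\Lambda=\{0\}\cup\{\min(R,sb^i):0\le i\le m-2\},\qquad G=sb^{m-1}.$$
The *rounding procedure* visits the inner periods in order. If $z_{t-1}+u_t\ge G$, it cuts period $t$. Otherwise, it takes $\sigma_t$ to be the largest element of $\Lambda$ not exceeding $z_{t-1}+u_t$. The surplus stays non-negative, and $\{R-\sigma:\sigma\in\Lambda\}$ is a menu.

**Lemma 2.** *Under the rounding procedure:*

(i) *$z_t\le s+(b-1)\sigma_t$ for every $t$.*

(ii) *If $z_t\ge sb^i$ for an integer $i\ge0$, then $\sigma_t\ge sb^i$.*

(iii) *$\sum_t\sigma_t+G\cdot(\text{number of cuts})\le U$.*

**Proof.** See Appendix B. ∎

The lower bounds use $k=0$. We allocate the cost of a plan to periods by
$$\gamma_t=y_{t-1}+K\,\mathbf 1[t\text{ starts a series}]+\omega(R-x_t)\,\mathbf 1[t\text{ is inner}],$$
so that the total cost is $\sum_t\gamma_t$. For $\delta\ge0$, let
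$$g(\delta)=\inf_{j=1,2,\dots}\left(\frac Kj+\frac{\delta(j-1)}2\right)\ \ge\ \sqrt{2K\delta}-\frac\delta2 .$$

**Lemma 3.** *Let $k=0$ and $D_1>0$.*

(i) *In every plan, $\gamma_1\ge K$, and $\gamma_{t+1}\ge\min(K,D_{t+1})$ if $t<N$ is not inner.*

(ii) *Every plan costs at least $K+\sum_{t<N}\min\{K,\,D_{t+1},\,\theta(R-D_t)\}$.*

(iii) *Suppose that all demands are at least $K$, and that $R-D_t\ge\delta\ge0$ on an interval $T$. Then every one-rate plan has $\sum_{t\in T}\gamma_t\ge|T|\,g(\delta)-K$. The term $-K$ can be omitted if $1\in T$.*

**Proof.** See Appendix B. ∎

With several rates, accumulated stock can also be cleared by one slow period. This is costly if the slow rate lies far below demand, because enough stock must first be built up.

**Lemma 4.** *Let $k=0$, let all demands be at least $K$, and let $\alpha,H>0$. Suppose that each inner period of an interval $T$ is either a* rise, *with $y_t-y_{t-1}\ge\alpha$, or a* drop, *with $y_t-y_{t-1}\le-H$. Suppose also that the sizes of any two rises differ by a factor of at most 4. Then*
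$$K+2\sum_{t\in T}\gamma_t\ \ge\ |T|\min\{H/8,\ g(\alpha)\}.$$

**Proof.** See Appendix B. ∎

## 4. Worst-case results

### 4.1. *A single rate*

For $N\ge2$, define
$$r(N)=\max_{\ell=1,2,\dots}\ \frac{2(N-1)\ell}{\ell(\ell+1)+2\omega(N-1)} .$$
The maximum is attained at an integer next to $\sqrt{2\omega(N-1)}$. Hence $r(N)\sim\sqrt{N/(2\omega)}$ as $N\to\infty$.

**Theorem 1.** (*Single-rate theorem.*) *For all $\omega>0$ and $N\ge2$,*
$$r(N)\le\rho_1(N)\le r(N)+1 .$$

**Proof.** See Appendix B. ∎

Toy and Berk (2006, Section 4.2.1) remark that the warm-only-if-at-capacity policy is optimal once $\omega\ge h$, a range outside the assumptions of their theorems. Theorem 1 shows that the remark fails, and that the ratio is unbounded for every fixed $\omega$. A unit of undertime is paid for once, whereas the unit of stock that replaces it may be held for many periods. Appendix A gives an example.

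### 4.2. *Several rates*

The lower bounds come from demands made of plateaus. Each plateau lies at a different depth below the peak demand, and the deeper ones are shorter, so that all require about the same total undertime. Widely separated depths defeat short menus, and closely spaced depths defeat long ones.

**Proposition 1.** *Let $n\ge m$ and $b\ge64$ be integers with $N\ge3nb^{n+1}/\theta$. Then*
$$\rho_m(N)\ge\frac{(n-m+1)\,b}{128\,(1+\omega n)} .$$

**Proof.** See Appendix B. ∎

**Proposition 2.** *Let $N\ge8N^{3/4}+\omega+2$ and $m\le\sqrt N$, and put $\eta=\min\{1,\ln N/(8m)\}$. Then*
$$\rho_m(N)\ge1+\min\left\{\frac13,\ \frac{\eta}{96\,\omega}\right\}.$$

**Proof.** See Appendix B. ∎

The rounding procedure matches these bounds. Define
$$\Phi_m(N)=\begin{cases}N^{1/(m+1)}/m,&1\le m\le\sqrt{\ln N},\\[2pt] mN^{1/(m+1)}/\ln N,&\sqrt{\ln N}<m\le\ln N,\\[2pt] (\ln N)/m,&m>\ln N.\end{cases}$$

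**Theorem 2.** (*Menu theorem.*) *For every $\omega>0$ there are positive constants $c_1,c_2,N_0$ such that, for all $N\ge N_0$ and $1\le m\le\sqrt N$,*
$$c_1\Phi_m(N)\ \le\ \rho_m(N)-1\ \le\ c_2\Phi_m(N).$$

**Proof.** See Appendix B. ∎

**Corollary 1.** *Fix $\omega>0$.*

(i) *For fixed $m$, $\rho_m(N)=\Theta(N^{1/(m+1)})$.*

(ii) *If $m=o(\ln N)$, then $\rho_m(N)\to\infty$.*

(iii) *For large $N$ and $N^{-1/3}\le\varepsilon\le1$, the least $m$ with $\rho_m(N)\le1+\varepsilon$ is $\Theta(\varepsilon^{-1}\ln N)$, with constants depending only on $\omega$.*

**Proof.** See Appendix B. ∎

The upper bounds in Theorems 1 and 2 are proved for $C_m(R)/C(R)$ at every feasible capacity and every $k$. The lower bounds use $k=0$ and a base demand $d$ that may be arbitrarily large. They therefore hold with $\hat Q>0$ and with all demands within any prescribed percentage of one another.

### 4.3. *Implications for capacity selection*

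Toy and Berk test two rules that neglect undertime when choosing capacity. The first takes a minimizer $R_1$ of $C_1(R)$. The second takes the largest lot $R_2$ of an optimal uncapacitated Wagner–Whitin plan with setup cost $K$.

If the plant also operates without undertime, the loss of the first rule is given by Theorem 1. The next result assumes that the plant uses undertime optimally once the capacity is installed. Asymptotically, this does not improve the worst case of the first rule.

**Theorem 3.** (*Capacity rule theorem.*) *Fix $\omega>0$, and take suprema over $N$-period instances with $k=0$.*

(i) *$\sup C(R_1)/C^*=(1+o(1))\sqrt{N/(2\omega)}$ as $N\to\infty$.*

(ii) *$\sup C(R_2)/C^*=1+\min(\omega,1)(N-1)$ for every $N\ge2$.*

*Both statements hold however ties are broken.*

**Proof.** See Appendix B. ∎

Table 1 compares the bounds with the ratios reported by Toy and Berk (2006, Table 2).

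**Table 1.** Reported ratios and worst-case bounds for $N=100$

| $\omega$ | 0.05 | 0.25 | 0.55 | 0.95 |
|---|---|---|---|---|
| First rule, reported | 3.875 | 1.408 | 1.056 | 1.003 |
| First rule, upper bound $r(100)+1$ | 28.12 | 14.14 | 10.05 | 7.96 |
| Second rule, reported | 1.828 | 2.355 | 2.270 | 1.785 |
| Second rule, exact worst case | 5.95 | 25.75 | 55.45 | 95.05 |

## 5. Conclusions and future work

With stationary costs and fixed $\omega$, undertime can reduce cost by a factor asymptotic to $\sqrt{N/(2\omega)}$, and by no more. A second rate lowers the worst-case loss to order $N^{1/3}$ and a third to order $N^{1/4}$. A logarithmic number of rates is needed to keep it bounded. Menus whose distances below capacity form a geometric progression attain these orders.

We have not optimized the constants in Theorem 2, and the leading constant is open for each $m\ge2$. The instances behind Theorems 1 and 2 have setup costs that are large relative to the demand fluctuations, so they need not describe typical demands. The corresponding questions for random demands and for time-varying costs also remain open.

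## Appendices

### Appendix A: An illustrative example

Let $N=100$, $h=1$, $\omega=2$, $k=0$ and $K=210$. Let $D_1=211$ and $D_t=210$ for $t\ge2$. At capacity 211, one series with $x_t=D_t$ costs $210+2\cdot98=406$.

Every feasible capacity is at least 211. Without undertime, stock therefore grows by at least one unit in every inner period $t\ge2$. Since $g(1)=20$, Lemma 3 gives $C_1^*\ge99\cdot20=1980$. This is nearly exact: five series of 20 periods at capacity 211 cost $5\cdot210+171+4\cdot190=1981$.

The warm-only-if-at-capacity policy thus costs more than 4.8 times the optimum, although warming is twice as expensive as holding.

### Appendix B: Proofs

**Proof of Lemma 1.** Split each series after every cut. On a resulting piece $[p,q]$, let $X_t=\sum_{\tau=p}^tx_\tau$. By (3),
$$\sum_{\tau=p}^t(R-\sigma_\tau)=X_t+z_t\qquad(p\le t<q).$$
Define the new cumulative production on the piece by $X'_t=\min(X_q,X_t+z_t)$ for $t<q$, and $X'_q=X_q$.

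Then $X_t\le X'_t\le X_t+z_t$. The new quantities lie in $[0,R]$: before period $q$ this follows from $0\le R-\sigma_t\le R$, and in period $q$ we have $0\le x'_q\le x_q$. No shortage arises, and the holding cost grows by at most $\sum_tz_t$.

Let the new series run from $p$ to the first period with $X'_t=X_q$. Each of its inner periods was an uncut inner period and produces $R-\sigma_t$. Each cut adds at most one cold setup, and the number of warm setups does not grow. Finally,
$$z_t\le z_{t-1}+u_t-\sigma_t\qquad\text{for every }t. \tag{4}$$
Summing (4) gives $\sum_t\sigma_t\le U$, so the warming cost does not grow. ∎

**Proof of Lemma 2.** Write $w_t=z_{t-1}+u_t$. Since $u_t\le R$, we have $z_t\le z_{t-1}$ whenever $\sigma_t=R$.

(i) We use induction on $t$. Only uncut inner periods need attention. If $\sigma_t=0$, then $z_t=w_t<s$. If $0<\sigma_t<R$, then $\sigma_t=sb^i$ for some $i$. In this case $w_t<b\sigma_t$, by maximality of $\sigma_t$ if $i<m-2$ and by $w_t<G$ if $i=m-2$. Hence $z_t<(b-1)\sigma_t$. If $\sigma_t=R$, then $z_t\le z_{t-1}\le s+(b-1)R$.

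(ii) Period $t$ is inner and uncut, and $sb^i\le w_t<G$. Thus $i\le m-2$. Suppose that $sb^i>R$. Then $R\in\Lambda$, and the surplus always stays below $R$: in an uncut inner period $\tau$, either $z_\tau\le w_\tau<R$, or $\sigma_\tau=R$ and $z_\tau\le z_{\tau-1}$. This contradicts $z_t\ge sb^i$. Hence $sb^i\in\Lambda$, and so $\sigma_t\ge sb^i$.

(iii) At a cut, (4) holds with slack at least $G$. Sum (4) over all periods. ∎

**Proof of Lemma 3.** (i) Period 1 starts a series. If $t<N$ is not inner, then either $t+1$ starts a series, or $x_{t+1}=0$ and $y_t\ge D_{t+1}$.

(ii) Set aside the first cold setup. Assign to each $t<N$ the holding cost $y_t$, its own warming cost, and any cold setup in period $t+1$. If $t$ is not inner, this amount is at least $\min(K,D_{t+1})$, as in (i). If $t$ is inner, it is at least $\theta(y_t+R-x_t)\ge\theta(R-D_t)$.

(iii) Split $T$ into runs after every non-inner period. In a run $t,\dots,t+j-1$, the first $j-1$ periods produce $R$. Hence $\gamma_{t+i}\ge y_{t+i-1}\ge i\delta$ for $1\le i<j$. By (i), $\gamma_t\ge K$, except possibly in the first run when $1\notin T$. Apart from this one missing $K$, each run costs at least $K+\delta j(j-1)/2\ge jg(\delta)$. ∎

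**Proof of Lemma 4.** Split $T$ into runs after every drop and every non-inner period. In a run of $j$ periods, the first $j-1$ are rises. Let $v_0,\dots,v_{j-1}$ be the opening inventories of its periods.

Suppose that the run ends with a drop, so that $v_{j-1}\ge H$. If $j\ge2$, each rise is at least a quarter of the average rise. Hence
$$v_i\ge v_0+\frac{i\,(v_{j-1}-v_0)}{4(j-1)}\ge\frac{iH}{4(j-1)} .$$
It follows that $\sum_iv_i\ge jH/8$, which also holds for $j=1$.

In any other run, $K+\sum_iv_i\ge K+\alpha j(j-1)/2\ge jg(\alpha)$. Let $\nu$ be the number of these runs. Adding over all runs gives
$$\sum_{t\in T}y_{t-1}+\nu K\ge|T|\min\{H/8,g(\alpha)\}.$$

The first term is at most $\sum_{t\in T}\gamma_t$. Moreover, at least $\nu-1$ runs end with a non-inner period whose successor lies in $T$. Lemma 3(i) therefore gives $\nu K\le K+\sum_{t\in T}\gamma_t$. ∎

**Proof of Theorem 1.** Put $n=N-1$ and $r=r(N)$.

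*Lower bound.* Fix a positive integer $\ell$. Take $k=0$, $K=\ell(\ell+1)/2$ and $d\ge K$. Let $D_1=d+1$ and $D_t=d$ for $t\ge2$. One series with $x_t=D_t$ at capacity $d+1$ gives $C^*\le K+\omega n$.

Every feasible capacity is at least $d+1$. For every integer $j$,
$$K+\frac{j(j-1)}2-j\ell=\frac{(j-\ell)(j-\ell-1)}2\ge0,$$
so $g(1)\ge\ell$. Lemma 3(iii) on $T=[2,N]$, together with $\gamma_1\ge K$, gives $C_1^*\ge n\ell$. Maximizing $n\ell/(K+\omega n)$ over $\ell$ gives $r$.

*Upper bound.* Take an optimal plan at a feasible capacity $R$. If $U=0$, it is already a one-rate plan, so assume $U>0$.

Fix $\ell$, set all $\sigma_t=0$, and cut the inner periods in a uniformly random residue class modulo $\ell$. The expected number of cuts is at most $n/\ell$. Each $u_t$ remains in the surplus for at most $(\ell-1)/2$ periods in expectation. By Lemma 1,
$$C_1(R)-C(R)\le F(U):=\min_{\ell\ge1}\left\{\frac{Kn}\ell+\frac{U(\ell-1)}2\right\}.$$

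The function $F$ is affine between consecutive points $V_\ell=2Kn/(\ell(\ell+1))$ and constant beyond $V_1$. At these points,
$$\frac{F(V_\ell)}{K+\omega V_\ell}=\frac{2Kn/(\ell+1)}{K+\omega V_\ell}=\frac{2n\ell}{\ell(\ell+1)+2\omega n}\le r .$$
Hence $F(U)\le r(K+\omega U)\le rC(R)$ by (2). Taking $R$ to be a minimizer of $C$ completes the proof. ∎

**Proof of Proposition 1.** Let $k=0$, $K=b^{n+1}$, $a_j=b^{j-1}$ and $d\ge2K$. For $j=1,\dots,n$, plateau $j$ consists of $K/a_j$ consecutive periods with demand $d-a_j$. The plateaus occupy at most $2K\le N-1$ periods. All other periods, including period 1, have demand $d$.

One series with $x_t=D_t$ at capacity $d$ gives $C^*\le K(1+\omega n)$. It remains to show that every $m$-rate plan costs at least $(n-m+1)bK/128$. Feasibility requires $R=d+B$ with $B\ge0$.

If $B\ge b$, Lemma 3(ii) gives a cost of at least $(N-1)\theta b\ge nbK$, which suffices.

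Now let $B<b$. Call $d-x$ the *depth* of the rate $x$. The capacity has depth $-B$, and all other rates have greater depth. Consider the disjoint intervals
$$I_1=(-\infty,a_2/2],\qquad I_j=(a_j/2,\ a_{j+1}/2]\quad(2\le j\le n).$$
The menu has at most $m-1$ rates besides the capacity. So for at least $n-m+1$ indices $j$, none of these rates has its depth in $I_j$. Fix such a $j$.

In an inner period of plateau $j$, a rate of depth $\zeta$ changes the inventory by $a_j-\zeta$. There are three cases.

- If $\zeta>a_{j+1}/2$, the inventory falls by at least $(b/2-1)a_j\ge ba_j/4$.
- If $\zeta\le a_{j+1}/2$ and $j=1$, the rate is the capacity. The inventory rises by exactly $a_1+B$.
- If $\zeta\le a_{j+1}/2$ and $j\ge2$, then $-b<\zeta\le a_j/2$. Since $a_j\ge b$, the inventory rises by an amount in $[a_j/2,2a_j]$.

Lemma 4 therefore applies to the plateau with $\alpha=a_j/2$ and $H=ba_j/4$. Since $K\ge b^2a_j$,
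$$g(\alpha)\ge\sqrt{Ka_j}-a_j/4\ge ba_j/32=H/8 .$$
The cost allocated to the plateau is thus at least $\frac12(bK/32-K)\ge bK/128$, using $b\ge64$. Summing over the $n-m+1$ plateaus proves the claim. ∎

**Proof of Proposition 2.** Let $A=N^{1/4}$ and $a_j=(1+\eta)^{j-1}$ for $1\le j\le2m$. Then $1\le a_j\le e^{2m\eta}\le A$.

Period 1 has demand $d$. It is followed by $2m$ plateaus, of which the $j$th has $2\lceil A/a_j\rceil$ periods with demand $d-a_j$. All later periods have demand $d$. The plateaus occupy at most $8mA\le8N^{3/4}$ periods. Hence at least $\omega$ periods lie after the plateaus and before period $N$; call these periods the *tail*.

Put $W=\sum_t(d-D_t)$, so that $W\le8mA$. Take $k=0$, $K=2\omega W$ and $d\ge K+A$. One series with $x_t=D_t$ at capacity $d$ gives $C^*\le3\omega W$.

Consider any $m$-rate plan. Its capacity is at least $d$. If some $t<N$ is not inner, Lemma 3(i) gives a cost of at least $2K=4\omega W$, and we are done. So suppose that all $t<N$ are inner.

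Let $\tau$ be a tail period with the least inventory. The warming cost is at least
$$\omega\sum_{t\le\tau}(d-x_t)=\omega(W-y_\tau),$$
and the holding cost in the tail is at least $\omega y_\tau$. Together with the cold setup, these costs total at least $3\omega W$.

The $2m$ intervals $[(1-\eta/4)a_j,(1+\eta/4)a_j]$ are disjoint because $0<\eta\le1$. At least $m$ of them contain no depth $d-x$ of a menu rate. On each corresponding plateau, the inventory changes by at least $\eta a_j/4$ in absolute value in every period. Two consecutive periods of that plateau therefore satisfy $y_t+y_{t+1}\ge\eta a_j/4$. Grouping its periods into pairs shows that its holding cost is at least $\eta A/4$.

These $m$ plateaus add at least $m\eta A/4\ge\eta W/32$ to the costs already counted. The plan thus costs at least $3\omega W\bigl(1+\eta/(96\omega)\bigr)$. ∎

**Proof of Theorem 2.** Write $\beta=N^{1/(m+1)}$. For $m\le\ln N$ we have
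$$\Phi_m(N)=\beta\max\{1/m,\ m/\ln N\}.$$
Also $\beta\ge(\ln\beta)^2$ and $\ln\beta\ge\ln N/(2m)$. It follows that, for all $m$,
$$\Phi_m(N)\ge\frac{\ln N}{4m}\ge\frac{\ln\beta}4. \tag{5}$$

*Lower bound.* Let $\beta_0\ge128e/\theta$ be a constant to be fixed below. Suppose first that $\beta\ge\beta_0$, which implies $m\le\ln N$. Put
$$n=m+\lfloor m^2/\ln N\rfloor,\qquad b=\left\lfloor\tfrac\theta2N^{1/(n+1)}\right\rfloor .$$
Then $n\le2m$ and $n-m+1\ge\max\{1,m^2/\ln N\}$. Moreover,
$$\left(\frac1{m+1}-\frac1{n+1}\right)\ln N\le\frac{m^2}{(m+1)(n+1)}\le1,$$
so $N^{1/(n+1)}\ge\beta/e$. Hence $b\ge64$ and $b\ge\theta\beta/(4e)$. Since $3n\le2^{n+1}$, we also have $3nb^{n+1}/\theta\le N$. Proposition 1 gives
$$\rho_m(N)\ge c\,\Phi_m(N),\qquad c=\frac{\theta}{512e(1+2\omega)} .$$
By (5), we can fix $\beta_0$, depending only on $\omega$, so large that $c\,\Phi_m(N)\ge2$. Then $\rho_m(N)-1\ge c\,\Phi_m(N)/2$.

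If $\beta<\beta_0$, we use Proposition 2. For $m\le\ln N$ we have $\eta\ge1/8$ and $\Phi_m(N)\le\beta_0$. For $m>\ln N$ we have $\eta=\Phi_m(N)/8$ and $\Phi_m(N)<1$. In both cases the proposition gives the required bound.

*Upper bound.* Apply the rounding procedure to an optimal plan at a feasible capacity $R$. Lemmas 1 and 2(iii) give
$$C_m(R)-C(R)\le\sum_tz_t+\frac{KU}G. \tag{6}$$
By (2), it suffices to choose $s$ and $b$ so that the right side is at most an absolute constant times $\Phi_m(N)(K+U)$.

*Case 1: $m>\ln N$.* Take $s=K/N^2$ and $b=N^{3/(m-1)}$, so that $G=KN$. By Lemma 2(i) and (iii), the right side of (6) is at most
$$K/N+(b-1)U+U/N .$$
For large $N$ we have $m\ge2$, so $b\le\exp(6\ln N/m)$ and $b-1\le e^6\ln N/m$. Also $1/N\le\ln N/m$. This settles the case.

*Case 2: $m\le\ln N$.* Put
$$b=\lceil e\beta\rceil,\qquad L=\min(m,\ln b),\qquad \bar s=bK/N,\qquad s=\bar se^{-\varphi},$$
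where $\varphi$ is uniform on $[0,L]$. For large $N$ we have $b\le N$. Divide the horizon into at most $2N/b$ blocks of $b$ consecutive periods, the last possibly shorter. Let $U_j$ be the sum of the $u_t$ over block $j$.

We first bound the surplus independently of $\varphi$. In an uncut inner period, substituting $\sigma_t=z_{t-1}+u_t-z_t$ in Lemma 2(i) gives
$$z_t-s\le(1-1/b)(z_{t-1}-s+u_t).$$
This also holds in all other periods, since $z_t=0$ there. Iterating, and using $(1-1/b)^b\le1/2$, shows that the surplus entering block $j$ is at most $\bar s+\sum_{i<j}2^{i-j+1}U_i$. Define
$$A_j=\bar s+U_j+\sum_{i<j}2^{i-j+1}U_i .$$
These numbers do not depend on $\varphi$, and $\sum_jA_j\le2K+3U$. By (4), every surplus in block $j$ is at most $A_j$, and so is the sum of the $\sigma_t$ over that block.

Let $S_j$ be the largest number $sb^i$, with $i\ge0$ an integer, that does not exceed $A_j$. Put $\lambda_j=A_j/S_j\in[1,b)$. By Lemma 2(ii), at most $\lambda_j$ periods of the block have $z_t\ge S_j$. Therefore
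$$\sum_{t\in\text{block }j}z_t\le\lambda_jA_j+bS_j=A_j\left(\lambda_j+\frac b{\lambda_j}\right).$$

Now $\ln\lambda_j$ is the remainder of $\ln(A_j/\bar s)+\varphi$ modulo $\ln b$. Since $L\le\ln b$, its density on $[0,\ln b)$ is at most $1/L$. Hence
$$\mathbb E\left[\lambda_j+\frac b{\lambda_j}\right]\le\frac1L\int_0^{\ln b}(e^\xi+be^{-\xi})\,d\xi\le\frac{2b}L .$$
For the cuts, $L\le m$ and $b^{m+1}\ge e^{m+1}N$ give
$$\mathbb E\left[\frac KG\right]=\frac{N\,\mathbb E[e^\varphi]}{b^m}\le\frac{Ne^m}{Lb^m}\le\frac bL .$$

For some value of $\varphi$, the right side of (6) is therefore at most $(b/L)(4K+7U)$. Finally, $b\le4\beta$ and $\ln b\ge\ln N/(2m)$ imply $b/L\le8\Phi_m(N)$. ∎

**Proof of Corollary 1.** Part (i) follows from the first case in the definition of $\Phi_m$. By Theorem 2 and (5),
$$\rho_m(N)-1\ge\frac{c_1\ln N}{4m}\qquad(m\le\sqrt N).$$
This gives (ii). It also gives the lower bound in (iii), since any $m>\sqrt N$ already exceeds $\varepsilon^{-1}\ln N$ for large $N$. For the upper bound, apply Theorem 2 with $m=\lceil(1+c_2)\varepsilon^{-1}\ln N\rceil$, which lies in $(\ln N,\sqrt N]$ for large $N$. ∎

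**Proof of Theorem 3.** (i) The upper bound follows from $C(R_1)\le C_1(R_1)=C_1^*$ and Theorem 1.

For the lower bound, let $K=\omega N$. For a positive integer $n$, put
$$M=N-n-1,\qquad X=\frac{n(n+1)}2,\qquad f(\delta)=M\left(\sqrt{2K\delta}-\frac\delta2\right).$$
For large $N$, choose the largest $n$ with $K+X<f(1)$. Then $n=O(N^{3/4})$, and maximality gives $X\sim N\sqrt{2\omega N}$.

Take $d\ge K+n$. Demand is $d$ in periods $1,\dots,M$, then $d-n$ in period $M+1$, and $d+1$ in the last $n$ periods. One series with $x_t=D_t$ at capacity $d+1$ gives $C^*\le K+\omega N=2\omega N$. Producing $d$ in every period at capacity $d$ gives $C_1^*\le K+X$.

Write $R_1=d+\delta$, where $\delta\ge0$ by feasibility. If $\delta\ge1$, Lemma 3(iii) on $[1,M]$ gives $C_1(R_1)\ge f(1)>K+X$, a contradiction. Thus $\delta<1$.

At this capacity, every plan has $y_{N-i}\ge i(1-\delta)$ for $1\le i\le n$. These inventories cost at least $(1-\delta)X$ and do not enter $\gamma_1,\dots,\gamma_M$. Using Lemma 3(iii) again, and $f(\delta)\ge\sqrt\delta f(1)$, we obtain
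$$K+X\ge f(\delta)+(1-\delta)X\ge\sqrt\delta\,(K+X)+(1-\delta)X .$$
This rearranges to $(1-\sqrt\delta)(K-\sqrt\delta X)\ge0$. Hence $\sqrt\delta\le K/X=o(1)$, and
$$\frac{C(R_1)}{C^*}\ge\frac{(1-\delta)X}{2\omega N}=(1-o(1))\sqrt{\frac N{2\omega}} .$$

(ii) Since holding costs are positive, every optimal Wagner–Whitin plan produces only when its opening inventory is zero. A lot in period $t$ thus equals $D_t+y_t$. Also $y_t\le K$, since otherwise it pays to postpone these $y_t$ units by one period. Each demand is met from a single lot, so
$$D_{\max}\le R_2\le D_{\max}+K,\qquad D_{\max}=\max_tD_t. \tag{7}$$

For the lower bound, take constant demand $d$ with $K/2<d<K$. By (7), no lot covers three periods. Producing in every period is not optimal, since $d<K$. Hence $R_2=2d$. We have $C^*=C(d)=K$, whereas Lemma 3(ii) gives $C(2d)\ge K+(N-1)\theta d$. Let $d$ tend to $K$.

For the upper bound, the Wagner–Whitin plan is feasible at capacity $R_2$, so $C(R_2)\le NK\le NC^*$. It remains to prove $C(R_2)\le(1+\omega(N-1))C^*$. Take a plan $(x,y)$ of cost $C^*$, with capacity $R^*$.

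Suppose that $R_2\ge R^*$. For every $t$ we have $D_t\le R^*+y_{t-1}\le R^*+C^*-K$. By (7), $R_2-R^*\le C^*$. Using the same plan at capacity $R_2$ adds at most $\omega(N-1)C^*$.

Suppose instead that $R_2<R^*$. Postpone the excess production by setting
$$p_0=0,\qquad p_t=\max(0,\ p_{t-1}+x_t-R_2),\qquad x'_t=x_t+p_{t-1}-p_t .$$
Then $0\le x'_t\le R_2$ and $y'_t=y_t-p_t$. If $p_t=0$, then $y'_t=y_t\ge0$. If $p_t>0$, then $x'_t=R_2\ge D_t$, so $y'_t\ge y'_{t-1}$. By induction there is no shortage, and $y_N=0$ forces $p_N=0$.

Extend and merge the series so that $t$ is inner exactly when it was inner before or $p_t>0$. Every new series starts where an old one did. An inner period with $p_t>0$ has no warming cost, and one with $p_t=0$ has $R_2-x'_t\le R^*-x_t$. Since $k=0$ and no inventory grows, $C(R_2)\le C^*$ in this case. ∎
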